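# A trade-off between projections and function evaluations for equations with convex constraints under a Minty condition

Claude

*Autonomous unpublished manuscript*

*MSC:* 90C30, 65K05, 90C60

*Keywords:* Nonlinear equations; Derivative-free method; Projection method; Minty condition; Lower bound

## Abstract

Zheng, Yang and Liang proved convergence of a conjugate gradient projection method for $F(x)=0$, $x\in\Omega\subset\mathbb R^n$, when $F$ is $L$-Lipschitz and every solution satisfies a Minty inequality, a condition weaker than monotonicity. Their method projects onto $\Omega$ once per iteration. We determine how far the number of projections can be reduced under these assumptions, when $F$ and the projection are black boxes. Let $K=LR/\varepsilon$, where $R$ bounds the initial distance to a solution and $\varepsilon$ is the required residual. Then $O(K^2)$ projections and evaluations suffice. If only $p$ projections are allowed, with $30K\le p\le 2^{-15}K^2$, the least number of evaluations for a deterministic method grows like $(\Theta(K^2/p))^n$ as $n\to\infty$. It is at least $2^{0.7n}$ as soon as $n\ge100p$, even when $\Omega$ is a linear subspace. A weaker exponential bound holds for randomized methods. For monotone $F$, in contrast, $O(K)$ projections and $O(K^2)$ evaluations suffice in every dimension.

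## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$, and let $\Omega\subset\mathbb R^n$ be closed and convex. We consider the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

and write $S$ for its solution set. Many derivative-free methods for (1.1) descend from the hyperplane projection method of Solodov and Svaiter [1]. An iteration chooses a direction, finds by a line search a half-space containing $S$, steps onto that half-space, and projects onto $\Omega$. Conjugate gradient directions were used in this scheme for monotone $F$ by Xiao and Zhu [2] and by Liu and Feng [3], among others.

Zheng, Yang and Liang [4] use a three-term direction and do not require monotonicity. They assume that $S\neq\emptyset$, that $F$ is $L$-Lipschitz, and that

$$\langle F(y),y-x\rangle\ge0\qquad\text{for all }x\in S,\ y\in\mathbb R^n. \tag{1.2}$$

They prove $\liminf_k\|F(x_k)\|=0$, without a rate. Since (1.2) holds on the whole space, every evaluation of $F$, feasible or not, gives information about $S$. One may therefore hope that a more elaborate direction or line search will save iterations, and with them projections.

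Such savings are known under convexity or monotonicity. Thekumparampil et al. [5] reduce the number of projections in nonsmooth convex minimization from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-1})$ without increasing the order of the number of subgradients. The sliding method of Lan and Ouyang [6] gives a similar reduction for (1.1) with monotone $F$ (Proposition 3.2 below).

In the other direction, Hamaguchi, Marumo and Takeda [7] show that deterministic methods need order $\varepsilon^{-2}$ projections to find a stationary point of a nonconvex problem, even when the objective is known. Anagnostides et al. [8] solve variational inequalities under the Minty condition in time polynomial in $n$ and $\log(1/\varepsilon)$. They also show that locating a Minty point itself can take exponentially many evaluations. These results do not say what a saving in projections costs under (1.2).

In this paper we determine that cost. A *method* knows $n,L,R,\varepsilon$, where $\operatorname{dist}(0,S)\le R$. It may evaluate $F$ and the projection $P_\Omega$ at any points and in any order, and other computation is free. It *succeeds* if its output satisfies $\hat x\in\Omega$ and $\|F(\hat x)\|\le\varepsilon$. Rescaling $x$ and $F$ shows that $L,R,\varepsilon$ matter only through $K=LR/\varepsilon$, and we assume $K\ge1$.

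For an integer $p\ge1$, let $N(n,K,p)$ be the least number of evaluations of $F$ with which a deterministic method, using at most $p$ projections, succeeds on every problem satisfying the assumptions of [4]. We prove:

| Conditions | Bound on $N(n,K,p)$ | Result |
|---|---|---|
| $p\ge4K^2+1$ | $\le 8K^2+1$ | Proposition 3.1 |
| $30K\le p\le15K^2$ | $\le15K^2\,(390K^2/p)^n$ | Theorem 3.1 |
| $p\le2^{-15}K^2$, $n\ge100p$ | $\ge(2^{-14}K^2/p)^{\,n-3\sqrt{np}}$ | Theorem 4.2 |
| $p+1\le K/46$, $n\ge10p$ | $=\infty$ | Theorem 4.1 |

The main results are the two middle rows. For $30K\le p\le2^{-15}K^2$ they give

$$2^{-14}\frac{K^2}{p}\ \le\ \liminf_{n\to\infty}N(n,K,p)^{1/n}\ \le\ \limsup_{n\to\infty}N(n,K,p)^{1/n}\ \le\ 390\,\frac{K^2}{p}. \tag{1.3}$$

Thus, in high dimension, saving a large factor $q$ in projections is possible until order $K$ projections remain, and it costs $(\Theta(q))^n$ evaluations. In particular, in dimension $n\ge K^2/300$, no deterministic direction rule or line search of subexponential cost brings the scheme of [4] below order $K^2$ iterations (Corollary 4.1). Theorem 4.3 gives a lower bound exponential in $n/p$ for randomized methods.

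Unlike in [7], the difficulty disappears when $F$ is known, since then $O(K)$ projections suffice. The lower bound therefore has to hide information in $F$ and in $\Omega$ together.

Section 2 gives the algorithm and Section 3 the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes. Norms are Euclidean, $t_+=\max\{t,0\}$, and $\operatorname{dist}(x,\emptyset)=\infty$.

## 2. Algorithm

For a nonempty closed convex set $C$, the projection $P_C$ is nonexpansive and satisfies

$$\langle x-P_Cx,\ z-P_Cx\rangle\le0\qquad(x\in\mathbb R^n,\ z\in C). \tag{2.1}$$

The function $f(x)=\frac12\operatorname{dist}(x,\Omega)^2$ is convex, and its gradient $x-P_\Omega x$ is $1$-Lipschitz.

In Sections 2 and 3 we normalize $L=\varepsilon=1$, so that $R=K$. For $y\in\mathbb R^n$, two evaluations of $F$ determine the set

$$H(y)=\{x:\langle F(z),x-z\rangle\le0\},\qquad z=y-F(y)/\sqrt2 .$$

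This is the half-space of [1], with a fixed step length.

The following method has an integer parameter $r\in[1,K]$. It samples $F$ throughout a ball of radius $r$ and then runs an accelerated gradient method on $f$. Its purpose is to show that the lower bound is attained, and it is not meant for practical use.

**Algorithm 2.1**

*Step 1.* Set $c=0$ and $T=2r$.

*Step 2.* Choose a finite set $Y$ such that every point within distance $r$ of $c$ is within $1/6$ of $Y$, with $|Y|\le(13r)^n$. Set $C=\bigcap_{y\in Y}H(y)$.

*Step 3.* Set $x_0=v_0=c$. For $k=1,\dots,T$, with $\theta_k=2/(k+1)$, compute
$$
\begin{aligned}
y_k&=(1-\theta_k)x_{k-1}+\theta_kv_{k-1},\\
v_k&=P_C\big(v_{k-1}-\tfrac k2(y_k-P_\Omega y_k)\big),\\
x_k&=(1-\theta_k)x_{k-1}+\theta_kv_k .
\end{aligned}
$$

*Step 4.* Set $\hat x=P_\Omega x_T$. If $\|F(\hat x)\|\le1$, output $\hat x$ and stop.

*Step 5.* If $\|x_T-c\|>r$, replace $c$ by $(c+x_T)/2$. Otherwise replace $c$ by $v_T$. Return to Step 2.

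For $Y$ one can take a maximal $1/6$-separated subset of the ball. By comparing volumes, it has at most $(1+12r)^n$ points. The set $C$ is an explicitly known polyhedron, so computing $P_C$ uses neither $F$ nor $P_\Omega$.

**Lemma 2.1.** *Let $F$ be $1$-Lipschitz and satisfy (1.2). Then $S\subset H(y)$, and $\|F(y)\|\le2\|x-y\|$ for every $x\in H(y)$.*

**Proof.** The inclusion follows from (1.2) at the point $z$. For the second claim, assume $F(y)\ne0$. We have $\|F(z)-F(y)\|^2\le\frac12\|F(y)\|^2$. Hence $F(z)\ne0$ and
$$2\langle F(z),F(y)\rangle\ge\|F(z)\|^2+\tfrac12\|F(y)\|^2\ge\sqrt2\,\|F(z)\|\,\|F(y)\|.$$
For $x\in H(y)$ it follows that
$$\|F(z)\|\,\|y-x\|\ge\langle F(z),y-x\rangle\ge\langle F(z),y-z\rangle\ge\tfrac12\|F(z)\|\,\|F(y)\|.\qquad\square$$

Step 3 is Nesterov's accelerated method in the form of Auslender and Teboulle [9]. We include the standard estimate for it.

**Lemma 2.2.** *If $x^*\in C\cap\Omega$, then for $1\le k\le T$,*
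$$\frac{k(k+1)}4\operatorname{dist}(x_k,\Omega)^2+\|v_k-x^*\|^2\le\|c-x^*\|^2. \tag{2.2}$$
*Moreover, $x_T\in C$ and $\|x_T-x^*\|\le\|c-x^*\|$.*

**Proof.** Put $\xi=\nabla f(y_k)$ and $\varphi(x)=f(y_k)+\langle\xi,x-y_k\rangle$. Then $\varphi\le f$, so $\varphi(x^*)\le0$. Since $x_k-y_k=\theta_k(v_k-v_{k-1})$,
$$
\begin{aligned}
f(x_k)&\le\varphi(x_k)+\tfrac12\theta_k^2\|v_k-v_{k-1}\|^2\\
&\le(1-\theta_k)f(x_{k-1})+\theta_k\langle\xi,v_k-x^*\rangle+\tfrac12\theta_k^2\|v_k-v_{k-1}\|^2 .
\end{aligned}
$$
Multiplying by $\tau_k=k(k+1)/2$ gives
$$\tau_kf(x_k)\le\tau_{k-1}f(x_{k-1})+k\langle\xi,v_k-x^*\rangle+\|v_k-v_{k-1}\|^2 .$$
By (2.1),
$$k\langle\xi,v_k-x^*\rangle\le\|v_{k-1}-x^*\|^2-\|v_k-x^*\|^2-\|v_k-v_{k-1}\|^2 .$$
Thus $\tau_kf(x_k)+\|v_k-x^*\|^2$ is nonincreasing, which proves (2.2). Since $\theta_1=1$, the point $x_T$ is a convex combination of $v_1,\dots,v_T$. This gives the remaining claims. $\square$

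## 3. Convergence analysis

We use the hypotheses of [4], together with a bound on the initial distance.

**Assumption 3.1.** There is $x^*\in S$ with $\|x^*\|\le R$.

**Assumption 3.2.** The map $F$ is $L$-Lipschitz on $\mathbb R^n$.

**Assumption 3.3.** Inequality (1.2) holds.

We first record the usual bound for the direction $-F$.

**Proposition 3.1.** *Under Assumptions 3.1–3.3, $4K^2+1$ projections and $8K^2+1$ evaluations suffice.*

**Proof.** Set $x_0=P_\Omega0$ and $x_{k+1}=P_\Omega(P_{H(x_k)}x_k)$, and stop when $\|F(x_k)\|\le1$. Before termination, Lemma 2.1 gives $\operatorname{dist}(x_k,H(x_k))>1/2$. By (2.1) and nonexpansiveness,
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\tfrac14 .$$
There are therefore at most $4K^2$ steps, each with two evaluations and one projection. The initial projection and the final test account for the rest. $\square$

**Theorem 3.1.** *Under Assumptions 3.1–3.3, Algorithm 2.1 succeeds after at most $15K^2/r$ projections onto $\Omega$ and $15K^2(13r)^n$ evaluations. Consequently,*
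$$N(n,K,p)\le15K^2\,(390K^2/p)^n\qquad\text{for }30K\le p\le15K^2 .$$

**Proof.** By Lemma 2.1, $x^*\in C$ in every round. We show that Step 5 decreases $\|c-x^*\|^2$ by more than $r^2/4$.

(i) Suppose $\|x_T-c\|>r$. By Lemma 2.2,
$$
\begin{aligned}
\Big\|\frac{c+x_T}2-x^*\Big\|^2&=\tfrac12\|c-x^*\|^2+\tfrac12\|x_T-x^*\|^2-\tfrac14\|x_T-c\|^2\\
&<\|c-x^*\|^2-\frac{r^2}4 .
\end{aligned}
$$

(ii) Suppose $\|x_T-c\|\le r$. Choose $y\in Y$ with $\|x_T-y\|\le1/6$. Since $x_T\in H(y)$, Lemma 2.1 gives $\|F(y)\|\le1/3$, so $\|F(x_T)\|\le1/2$. The test in Step 4 failed, so $\operatorname{dist}(x_T,\Omega)>1/2$. Now (2.2) with $k=2r$ gives $\|v_T-x^*\|^2<\|c-x^*\|^2-r^2/4$.

Hence there are at most $4K^2/r^2+1\le5K^2/r^2$ rounds. Each uses $2r+1\le3r$ projections and at most $3(13r)^n$ evaluations. For the last claim take $r=\lceil15K^2/p\rceil$, which satisfies $r\le30K^2/p\le K$. $\square$

For monotone maps the exponential cost is unnecessary. This follows from a result of Lan and Ouyang [6, Corollary 2.4], which we use in the following form. Let $Z$ be the ball of radius $D\ge1$ about $0$. Let $f$ be convex with $1$-Lipschitz gradient, and let $F$ be monotone and $1$-Lipschitz. For $0<\gamma\le1$, their deterministic method finds $\bar z\in Z$ with

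$$f(\bar z)-f(z)+\langle F(z),\bar z-z\rangle\le\gamma\qquad\text{for all }z\in Z, \tag{3.1}$$

using $O(D/\sqrt\gamma)$ gradients of $f$ and $O(D^2/\gamma)$ evaluations of $F$.

**Proposition 3.2.** *If Assumptions 3.1 and 3.2 hold and $F$ is monotone, then $O(K)$ projections and $O(K^2)$ evaluations suffice in every dimension.*

**Proof.** Apply (3.1) with $f=\frac12\operatorname{dist}(\cdot,\Omega)^2$, $D=2K$ and $\gamma=t^2/2$, where $t=1/40$. Taking $z=x^*$ gives $\operatorname{dist}(\bar z,\Omega)\le t$.

Suppose $\|F(\bar z)\|>1/2$. Put $e=F(\bar z)/\|F(\bar z)\|$ and
$$z=\frac{K(\bar z-te)+tx^*}{K+t}.$$
Then $z\in Z$ and $\bar z-z=te+(t/K)(z-x^*)$. Hence $\|\bar z-z\|\le4t$ and $f(z)\le25t^2/2$. Monotonicity gives $\langle F(z),z-x^*\rangle\ge0$, so (3.1) yields
$$t(\tfrac12-4t)\le t\langle F(z),e\rangle\le\langle F(z),\bar z-z\rangle\le13t^2 .$$
This is false for $t=1/40$. Therefore $\|F(\bar z)\|\le1/2$, and $P_\Omega\bar z$ is a successful output. $\square$

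**Remark 3.1.** An exponential lower bound requires $p$ to be small relative to $n$. The cutting-plane idea of [8] solves our problem with $O(n\log(2K))$ projections and evaluations, as follows.

Start with the ball of radius $K+1$, and let $y$ be the centroid of the current body. If $\|F(P_\Omega y)\|>1$, then $\operatorname{dist}(y,\Omega)>1/4$ or $\|F(y)\|>3/4$. By (2.1) or Lemma 2.1, we obtain a half-space that contains $x^*$ and is at distance more than $1/4$ from $y$. The parallel cut through $y$ retains the ball of radius $1/4$ about $x^*$. It also reduces the volume by a factor of at most $1-1/e$, by Grünbaum's inequality [10]. So the condition $n\ge100p$ below is necessary up to a logarithmic factor.

## 4. Lower bounds

In this section we normalize $L=4$ and $\varepsilon=1/2$, so that $R=K/8$. We regard a method with given budgets as one that respects them whatever answers it receives.

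The hard problems consist of blocks that must be solved in order. A block of $F$ is switched off near all points evaluated before that block was reached. The main task is to keep $\Omega$ away from the false zeros created in this way.

Choosing vectors orthogonal to past queries is the resisting-oracle technique of Nemirovski and Yudin [11]. Chains shared between two oracles, and their random rotations, were used by Woodworth and Srebro [12]. The single-block bound in Theorem 4.1 is an argument of that familiar kind.

We begin by joining the blocks with a Lipschitz constant that does not depend on their number. Let $A_1,\dots,A_J$ be mutually orthogonal subspaces, and let $c_j\in A_j$. Let
$$3\equiv\delta_1\ge\delta_2\ge\dots\ge\delta_J\ge0$$
be $1$-Lipschitz functions on $\mathbb R^n$. Write $\pi$ for the projection onto the unit ball, and define
$$G_j(x)=\pi(P_{A_j}x-c_j),\qquad s_j=\Big(\sum_{i\le j}\|G_i\|^2\Big)^{1/2},\qquad\lambda_j=\Big(1-\frac{s_j}{\delta_j}\Big)_+,$$
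with $\lambda_j=0$ where $\delta_j=0$. Put

$$F=\sum_{j=1}^J\lambda_jG_j,\qquad M=\{x:P_{A_j}x=c_j\text{ for all }j\}. \tag{4.1}$$

**Lemma 4.1.** *(a) The map $F$ is $4$-Lipschitz and vanishes on $M$. Moreover, $\langle F(y),y-x\rangle\ge0$ for all $x\in M$ and $y\in\mathbb R^n$.*

*(b) Suppose that $\Omega$ has the property*

$$x\in\Omega,\quad 1\le j<J,\quad s_j(x)<1\quad\Longrightarrow\quad\delta_{j+1}(x)=3. \tag{4.2}$$

*Then $S=M\cap\Omega$, so Assumption 3.3 holds. Every $x\in\Omega$ with $\|F(x)\|\le1/2$ satisfies $s_J(x)<1$.*

**Proof.** (a) For $x\in M$, the vector $G_j(y)$ is a positive multiple of $P_{A_j}(y-x)$. This proves the last two claims.

Fix $x,y$ and put $\Delta=\|x-y\|$. By orthogonality, $\sum_j\|G_j(x)-G_j(y)\|^2\le\Delta^2$, so every $s_j$ is $1$-Lipschitz. Let $I=\{j:\lambda_j(x)>\lambda_j(y)\}$.

For $j\in I$ we have $s_j(x)<\delta_j(x)$. The number $\vartheta=1-\lambda_j(y)\in[0,1]$ satisfies $\vartheta\delta_j(y)\le s_j(y)$. Hence
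$$\lambda_j(x)-\lambda_j(y)=\frac{\vartheta\delta_j(x)-s_j(x)}{\delta_j(x)}\le\frac{2\Delta}{\delta_j(x)} .$$
If $I\neq\emptyset$, let $k=\max I$. Since $\delta_j\ge\delta_k$ for $j\le k$,
$$\sum_{j\in I}(\lambda_j(x)-\lambda_j(y))^2\|G_j(x)\|^2\le4\Delta^2\frac{s_k(x)^2}{\delta_k(x)^2}\le4\Delta^2 .$$
The same bound holds with $x$ and $y$ exchanged. The $j$-th term of $F(x)-F(y)$ equals
$$\min\{\lambda_j(x),\lambda_j(y)\}\big(G_j(x)-G_j(y)\big)+\big(\lambda_j(x)-\lambda_j(y)\big)_+G_j(x)-\big(\lambda_j(y)-\lambda_j(x)\big)_+G_j(y).$$
The last two parts occur for disjoint sets of indices. Therefore $\|F(x)-F(y)\|\le(1+\sqrt8)\Delta\le4\Delta$.

(b) Let $x\in\Omega$. Let $j$ be the first index with $s_j(x)\ge1$, or $j=J$ if there is none. Since $\|G_j\|\le1$, we have $s_j(x)<\sqrt2$. By (4.2), $\delta_i(x)=3$ for all $i\le j$. Thus
$$\|F(x)\|\ge(1-\sqrt2/3)\,s_j(x),\qquad\text{where }1-\sqrt2/3>\tfrac12 .$$
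If $\|F(x)\|\le1/2$, then $s_j(x)<1$, and so $j=J$. If $F(x)=0$, then also $s_J(x)=0$, which means $x\in M$. $\square$

The next lemma will keep $\Omega$ away from exponentially many points at once.

**Lemma 4.2.** *Let $g$ be uniformly distributed on the unit sphere of a $d$-dimensional subspace $W\subset\mathbb R^n$. Let $\ell$ be an integer with $0\le\ell\le d-3$. For every $y\ne0$,*
$$\mathbb E\,\|y-\langle y,g\rangle g\|^{-\ell}\le\sqrt{\frac{d-1}{d-2-\ell}}\ \|y\|^{-\ell}.$$

**Proof.** Write $P_Wy=\|P_Wy\|e$ with a unit vector $e\in W$, and let $\phi$ be the angle between $g$ and $e$. Then $\|y-\langle y,g\rangle g\|\ge\|y\|\sin\phi$. The density of $\phi$ is proportional to $\sin^{d-2}\phi$. Hence
$$\mathbb E\sin^{-\ell}\phi=\frac{I_{d-2-\ell}}{I_{d-2}},\qquad I_k=\int_0^{\pi/2}\sin^kt\,dt .$$
The sequence $I_k$ decreases, and $kI_kI_{k-1}=\pi/2$. So $\pi/(2k+2)\le I_k^2\le\pi/(2k)$ for $k\ge1$, and the claim follows. $\square$

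**Problem 4.1.** Fix integers $m,J\ge1$ and a deterministic method that makes at most $Jm$ projections. By adding projections of $0$ just before the output, we may assume it makes exactly $Jm$. We count the output as one more evaluation point.

Divide the run into $J$ phases. For $j<J$, phase $j$ ends with projection number $jm$. Phase $J$ ends with the output. Let $Q_j$ be the set of evaluation points of phases $1,\dots,j$, and let $Q_0=\emptyset$.

Fix an orthogonal decomposition $\mathbb R^n=U\oplus V$ with $\dim U=7Jm$, and put $h=2\sqrt{m+1}$. In phase $j$ we proceed as follows.

1. At the start, choose subspaces $A_j,B_j\subset U$ of dimension $2m+1$. Make them orthogonal to each other, to all earlier $A_i,B_i$, and to all points submitted so far for projection. This is possible because each phase uses at most $5m+2\le7m$ dimensions of $U$. Choose unit vectors $a_{j,0}\in A_j$ and $b_{j,0}\in B_j$, and set
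$$c_j=ha_{j,0},\qquad\delta_j(x)=\min\{3,\operatorname{dist}(x,Q_{j-1})\}.$$

2. Answer an evaluation at $y$ by $\sum_{i\le j}\lambda_i(y)G_i(y)$.

3. At the $i$-th projection of the phase, choose a unit vector $a_{j,i}\in A_j$. Make it orthogonal to $a_{j,0},\dots,a_{j,i-1}$ and to the $i$ points submitted for projection in this phase, including the present one. These are at most $2m$ conditions. Choose $b_{j,i}\in B_j$ in the same way, and set
$$w_{j,i}=a_{j,i-1}+b_{j,i-1}-a_{j,i}+b_{j,i}.$$
Answer with the orthogonal projection onto the span of all vectors $w$ defined so far.

4. At the end, choose a unit vector $g_j\in V$ orthogonal to $g_1,\dots,g_{j-1}$ and to all points submitted so far for projection. Set
$$w_{j,m+1}=a_{j,m}+b_{j,m}+hg_j .$$

Finally, let $F$ be given by (4.1), and let $\Omega$ be the span of all the $w_{j,i}$. The remaining freedom in the choice of $g_j$ will be used below.

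**Lemma 4.3.** *In Problem 4.1 the following hold.*

*(a) All answers agree with $F$ and $P_\Omega$.*

*(b) There is $x^*\in M\cap\Omega$ with $\|x^*\|^2\le32J(m+1)^2$.*

*(c) If $x\in\Omega$ and $\|G_j(x)\|<1$, then $\langle x,g_j\rangle>2(m+1)$.*

**Proof.** (a) If $y$ is evaluated in phase $j$, then $\delta_i(y)=0$ for all $i>j$. So the terms omitted from the answer vanish. The vectors $w_{j,i}$ are mutually orthogonal. Every $w$ defined after a projection has been answered is a combination of vectors orthogonal to the submitted point. Hence that answer equals $P_\Omega$ of the point.

(b), (c) Write $x=\sum_{j,i}t_{j,i}w_{j,i}$, and put $t_{j,0}=h$. Then
$$P_{A_j}x-c_j=\sum_{i=0}^m(t_{j,i+1}-t_{j,i})\,a_{j,i}.$$
Taking every $t_{j,i}=h$ gives $x^*\in M\cap\Omega$ with
$$\|x^*\|^2=Jh^2(4m+2+h^2)\le32J(m+1)^2 .$$
If $\|G_j(x)\|<1$, then $\|P_{A_j}x-c_j\|<1$. By the Cauchy–Schwarz inequality, $|t_{j,m+1}-h|<\sqrt{m+1}=h/2$. Therefore $\langle x,g_j\rangle=ht_{j,m+1}>h^2/2=2(m+1)$. $\square$

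**Theorem 4.1.** *Let $K\ge46(p+1)$ and $n\ge10p$. Every deterministic method with at most $p$ projections fails on some problem satisfying Assumptions 3.1–3.3 in which $\Omega$ is a linear subspace. This holds even if $F$ is given to the method in full.*

**Proof.** Take $J=1$ and $m=p$ in Problem 4.1. The map $F$ is fixed before the first query, and (4.2) is vacuous. Since $\dim V\ge p+2$, we can choose $g_1$ orthogonal to the output $\hat x$ as well. We have $\|x^*\|\le\sqrt{32}\,(p+1)\le K/8$, so the assumptions hold by Lemma 4.1. Success would imply $\|G_1(\hat x)\|<1$ by Lemma 4.1(b), and then $\langle\hat x,g_1\rangle>0$ by Lemma 4.3(c). $\square$

We now prove the main lower bound.

**Theorem 4.2.** *Let $n\ge100p$ and $q=2^{-14}K^2/p\ge2$. Every deterministic method with at most $p$ projections and fewer than $q^{\,n-3\sqrt{np}}$ evaluations fails on some problem satisfying Assumptions 3.1–3.3 in which $\Omega$ is a linear subspace.*

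**Proof.** Let the method make at most $N<q^{\,n-3\sqrt{np}}$ evaluations.

*Choice of parameters.* Put $m=\lceil(3q+1)/2\rceil$. Then
$$4\le m\le9q/4,\qquad2m-1\ge3q .$$
If $m>p$, then $(p+1)^2\le2pm\le\frac92pq\le(K/46)^2$, and Theorem 4.1 applies.

Assume therefore $m\le p$, and use Problem 4.1 with $J=\lceil p/m\rceil$. Then $Jm\le2p$ and $J\le p/2$. Lemma 4.3(b) gives
$$\|x^*\|^2\le32\cdot\frac{2p}m\cdot\frac{25m^2}{16}=100\,pm\le256\,pq=(K/8)^2 .$$
The vectors of $V$ that satisfy the orthogonality conditions on $g_j$ form a subspace of dimension at least $n-7Jm-Jm-J\ge n-18p$. Inside it, choose a subspace $W_j$ of dimension $d=n-18p$. Put
$$\ell=n-19p-2,\qquad\Lambda=\sqrt{n/p}.$$
Since $d-2-\ell=p$, the constant in Lemma 4.2 is at most $\Lambda$.

*Choice of the vectors $g_j$.* Let $\Pi_j$ be the orthogonal projection onto $V\cap\{g_1,\dots,g_j\}^\perp$, with $\Pi_0=P_V$. Call an evaluation point $y$ of phase $j$ *far* if $\|\Pi_{j-1}y\|\ge3q$. This does not depend on $g_j$. Put $\Psi_0=0$ and
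$$\Psi_j=\sum_y\|\Pi_jy\|^{-\ell},$$
where the sum is over the far points of phases $1,\dots,j$.

Suppose that $\Psi_{j-1}$ is finite and that phase $j$ has $N_j$ evaluation points. For a unit vector $g_j\in W_j$,
$$\Pi_jy=\Pi_{j-1}y-\langle\Pi_{j-1}y,g_j\rangle g_j .$$
Averaging over $g_j$ and applying Lemma 4.2 to each term shows that some $g_j$ satisfies
$$\Psi_j\le\Lambda\big(\Psi_{j-1}+N_j(3q)^{-\ell}\big).$$
We choose such a vector in every phase. Since $\sum_jN_j\le N+1$, this gives
$$\Psi_J\le(N+1)\Lambda^J(3q)^{-\ell}.$$

Using $\log_2t\le2\sqrt t$ and $q\ge2$, we have $\Lambda^J\le(n/p)^{p/4}\le q^{\sqrt{np}/2}$. Also $N+1\le q^{\,n-3\sqrt{np}+1}$ and $\sqrt{np}\ge10p$. Hence
$$(N+1)\Lambda^J\le q^{\,n-\frac52\sqrt{np}+1}\le q^{\,n-25p+1}\le q^\ell .$$
Thus $\Psi_J\le3^{-\ell}$, and so

$$\|\Pi_Jy\|\ge3\qquad\text{for every far point }y. \tag{4.3}$$

*Separation from the evaluation points.* Let $x\in\Omega$ satisfy $\|G_j(x)\|<1$, and let $y$ be an evaluation point of phase $j$. Suppose $\|x-y\|<3$. By Lemma 4.3(c),
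$$\|\Pi_{j-1}y\|\ge\langle y,g_j\rangle>2(m+1)-3\ge3q,$$
so $y$ is far. But $\Omega\subset U\oplus\operatorname{span}\{g_1,\dots,g_J\}$, so $\Pi_Jx=0$. Therefore $\|\Pi_Jy\|\le\|x-y\|<3$, which contradicts (4.3).

Applying this to each phase up to $j$, we obtain

$$x\in\Omega,\quad s_j(x)<1\quad\Longrightarrow\quad\operatorname{dist}(x,Q_j)\ge3\qquad(1\le j\le J). \tag{4.4}$$

For $j<J$ this is (4.2). By Lemma 4.1, the problem satisfies Assumptions 3.1–3.3. By Lemma 4.3(a), the method has the constructed run on it.

If its output $\hat x$ were successful, Lemma 4.1(b) would give $s_J(\hat x)<1$. Then (4.4) would give $\operatorname{dist}(\hat x,Q_J)\ge3$. This is impossible, because $\hat x\in Q_J$. $\square$

Theorems 3.1 and 4.2 prove (1.3). They also have the following consequence for the scheme of [4].

**Corollary 4.1.** *Let $K\ge200$ and $n\ge K^2/300$. Consider a deterministic method that projects onto $\Omega$ once per iteration, with any direction rule and any line search based on values of $F$. There is a problem satisfying Assumptions 3.1–3.3 on which it cannot succeed without using more than $2^{-15}K^2$ iterations or at least $2^{0.7n}$ evaluations.*

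**Proof.** Stop the method before it exceeds either budget, and apply Theorem 4.2 with $p=\lfloor2^{-15}K^2\rfloor$. Here $p\ge1$, $q\ge2$, $n\ge100p$ and $n-3\sqrt{np}\ge0.7n$. $\square$

The order $K^2$ is attained by Proposition 3.1, which uses the direction $-F(x_k)$ and a fixed step.

Problem 4.1 is built against a given deterministic method. A different choice of the functions $\delta_j$ gives a bound for randomized methods.

**Theorem 4.3.** *Let $K^2\ge10^4p$ and $n\ge8p$. For every randomized method with at most $p$ projections and $N$ evaluations, there is a problem satisfying Assumptions 3.1–3.3 on which its probability of success is at most*
$$(N+4p^2)\,e^{-n/(600p)}.$$

**Proof.** Let $J=p+1$, and let $a_1,g_1,\dots,a_J,g_J$ be a uniformly random orthonormal system. Let $B$ be the ball of radius $\sqrt{74J}\le K/8$ about $0$. In (4.1) take $A_j=\operatorname{span}\{a_j\}$, $c_j=7a_j$, $\delta_1\equiv3$, and
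$$\delta_j(x)=\min\Big\{3,\ \min_{i<j}\big(\langle g_i,P_Bx\rangle-1\big)_+\Big\}\qquad(j\ge2).$$
Define
$$\Omega_t=\{x\in B:\langle a_j-g_j,x\rangle\le2\text{ for }j\le t\},\qquad\Omega=\Omega_J .$$

The point $\sum_j(7a_j+5g_j)$ lies in $M\cap\Omega$. If $x\in\Omega$ and $s_j(x)<1$, then for $i\le j$ we have $\langle a_i,x\rangle>6$, and so $\langle g_i,x\rangle>4$. Thus (4.2) holds, and Lemma 4.1 gives Assumptions 3.1–3.3. It also shows that a successful output satisfies $\hat x\in B$ and $\langle g_J,\hat x\rangle>4$.

Fix the method's random choices, and consider the following simulated run. Stage $t$ begins after $t-1$ projections. In stage $t$, answer evaluations by $\sum_{j\le t}\lambda_jG_j$, and answer the next projection using $P_{\Omega_t}$. Call that answer $z_t$.

The evaluation points of stage $t$, and their positions in the run, are determined by $a_1,g_1,\dots,g_{t-1},a_t$. The point $z_t$ is determined by these vectors and $g_t$. The output is determined by the vectors other than $g_J$. Consider the events:

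- for some $t$, an evaluation point $y$ of stage $t$ has $\langle g_t,P_By\rangle>1$;
- $\langle a_j-g_j,z_t\rangle>2$ for some $t<j$;
- $\langle g_J,P_B\hat x\rangle>1$.

These involve at most $N+J(J-1)/2+1\le N+4p^2$ inequalities. Each implies $\langle e,u\rangle>1$, where $u\in B$ and $e$ is $g_t$, $(a_j-g_j)/\sqrt2$ or $g_J$. Condition on the vectors that determine $u$, and for an evaluation also on its stage. Then $e$ is uniform on the unit sphere of a subspace of dimension at least $n-2J\ge n/2$.

On the unit sphere of $\mathbb R^d$, a cap at distance $\tau$ from the origin has measure at most $e^{-d\tau^2/2}$ [13, Lemma 2.2]. So each inequality holds with probability at most
$$\exp\Big(-\frac{n/2}{148J}\Big)\le e^{-n/(600p)}.$$

Suppose that none of the events occurs. At every evaluation point of stage $t$, we then have $\delta_j=0$ for $j>t$, so the answer equals $F$. Every $z_t$ lies in $\Omega\subset\Omega_t$, so it is the projection onto $\Omega$. The simulated run is therefore the true run, and its output is unsuccessful.

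A union bound gives the stated probability on average over the problem and the method's random choices. Hence it holds for at least one problem. $\square$

## 5. Conclusion

We have determined what it costs to save projections under the assumptions of Zheng, Yang and Liang. For deterministic methods and $30K\le p\le2^{-15}K^2$, a budget of $p$ projections requires $(\Theta(K^2/p))^n$ evaluations as $n\to\infty$, and this many suffice. For monotone maps, $O(K)$ projections are enough with only $O(K^2)$ evaluations. Replacing monotonicity by (1.2) thus preserves convergence, but makes a substantial reduction in projections exponentially expensive in high dimension.

The hard maps may have zeros outside $\Omega$ that do not satisfy the Minty inequality, as the assumptions of [4] permit. We make no claim for the smaller class in which every zero in $\mathbb R^n$ satisfies it. The constants have not been optimized. For randomized methods our lower bound is exponential only in $n/p$, and we do not know whether (1.3) holds for them.
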